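# Which integrals of the Lévy measure can be estimated in a time-changed Lévy model?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $X_t:=Z_{\tau(t)}$, where $Z$ is an unknown Lévy process with Lévy measure $\nu$, and $\tau(t)=\int_0^t r(u)du$ for an unknown positive ergodic process $r$, independent of $Z$, with finite mean $\bar\zeta$. The process $X$ is observed on deterministic grids whose horizon diverges and whose mesh vanishes. We ask for which $\varphi$ some estimator of $\bar\zeta\int\varphi\,d\nu$ is consistent whenever $\varphi$ is $\nu$-integrable. If $r$ has a finite moment of a known superlinear order, such an estimator exists if and only if $\varphi$ is of Baire class one and $|\varphi|\le C(x^2\wedge1+|\varphi|_*)$, where $|\varphi|_*$ is the lower semicontinuous envelope of $|\varphi|$. If only the mean is known to be finite and $\varphi\ge0$, exactly one requirement must be added: $\sup_{t>0}\mathbb E\,\varphi(Z_t)/t<\infty$ for every $Z$ in the model. Figueroa-López assumed this bound in order to analyze one estimator, and we show that no estimator can do without it. In particular, under ergodicity alone the jump variance $\bar\zeta\int x^2d\nu$ has no consistent estimator at any sampling frequency, although it has one as soon as $r\log r$ is integrable. The clocks in this lower bound are stationary, finitely dependent shot-noise processes rather than diffusions.

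**AMS 2000 subject classifications:** 60G51; 62M05; 62G20.

**Keywords and phrases:** Lévy processes, random clocks, high-frequency data, existence of consistent estimators, lower bounds.

## 1. Introduction

Since the work of Clark [4], the uneven pace of financial markets has often been described by letting prices evolve in a random business time. In the models of Carr et al. [3], the log price is

$$X_t:=Z_{\tau(t)},\qquad \tau(t):=\int_0^t r(u)du, \tag{1.1}$$

where $Z$ is a Lévy process and $r$ is a positive ergodic process with long-run mean $\bar\zeta$. The jump risk per unit of calendar time is summarized by the parameters

$$\theta:=\bar\zeta\,\beta(\varphi),\qquad \beta(\varphi):=\int\varphi(x)\nu(dx), \tag{1.2}$$

where $\nu$ is the Lévy measure of $Z$. For instance, $\varphi(x)=x^2$ gives the jump variance, and $\varphi=\mathbf 1_A$ gives the frequency of jumps with size in $A$.

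If the whole path is recorded, $T^{-1}\sum_{s\le T}\varphi(\Delta X_s)$ converges to $\theta$ for every $\nu$-integrable $\varphi$. If $X$ is seen only at times $0=t_0^n<\dots<t^n_{d_n}=T_n$, with mesh $\bar\delta_n$, the usual substitute is the realized $\varphi$-variation

$$\hat\beta_n(\varphi):=\frac1{T_n}\sum_{k=1}^{d_n}\varphi\big(X_{t^n_k}-X_{t^n_{k-1}}\big). \tag{1.3}$$

For Lévy processes, this statistic and the related small-time moments were studied by Woerner [17], Jacod [10] and Figueroa-López [6]. For the model (1.1), with $r$ independent of $Z$, Figueroa-López [7] proved consistency as $T_n\to\infty$ and $\bar\delta_n\to0$. His test functions are continuous, small near the origin, of controlled growth, and satisfy

$$M_\varphi(Z):=\sup_{t>0}\frac1t\,\mathbb E\,|\varphi(Z_t)|<\infty. \tag{1.4}$$

He treats general clocks first, and then diffusion clocks with bounded moments of order at least two. He also shows that (1.4) is superfluous when $\tau(t)=t$.

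Later work gave finer conclusions under further assumptions. It includes central limit theorems for (1.1) in [8], Donsker theorems for Lévy processes in [14], and minimax rates for multivariate time-changed models in [1]. On the negative side, Neumann and Reiß [13] showed that the Gaussian variance of a Lévy process cannot be estimated *uniformly* consistently. Belomestny and Trabs [2] showed that an unknown clock can destroy identifiability when the sampling interval is *fixed*. These results do not rule out plain consistency when the mesh vanishes.

Here we determine which hypotheses of [7] belong to the statistic (1.3) and which belong to the estimation problem. Call $\varphi$ estimable if one sequence of estimators is consistent for all $Z$ with $\beta(|\varphi|)<\infty$ and all independent clocks in a given class. For every deterministic design with $T_n\to\infty$ and $\bar\delta_n\to0$, we prove the following.

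(i) Suppose that the invariant law of $r$ integrates a known function $\Phi$ with $\Phi(x)/x\to\infty$. Then $\varphi$ is estimable if and only if it is of Baire class one and

$$|\varphi(x)|\le C\big(x^2\wedge1+|\varphi|_*(x)\big), \tag{1.5}$$

where $|\varphi|_*$ is the lower semicontinuous envelope of $|\varphi|$ (Theorem 3.3). Thus every $\varphi$ that is continuous off the origin is estimable, whatever its behavior at zero and at infinity. This setting contains the positive diffusion clocks of [7].

(ii) Suppose only that $r$ is ergodic with finite mean, and let $\varphi\ge0$. Then $\varphi$ is estimable if and only if the conditions in (i) hold and (1.4) holds for every $Z$ with $\beta(\varphi)<\infty$ (Theorem 5.1). A function equal to $|x|^p$ for $0<|x|\le1$ and to $|x|^q$ for $|x|>1$, with $p,q\ge0$, is estimable exactly when $p\ge2$ and $q\le1$.

(iii) In the setting of (ii), let $\varphi$ also be continuous and $o(x^2)$ at the origin. If any estimator is consistent on the whole model, then so is (1.3) (Corollary 5.3).

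The lower bound in (ii) has the following origin. A very brief burst of business time of length $\ell$ looks, on a given grid, like a jump distributed as $Z_\ell$. Bursts arriving at rate $\rho$ multiply the mean of the clock by $1+\rho\ell$, whereas the jumps they imitate add $\rho\,\mathbb E\,\varphi(Z_\ell)$ to $\beta(\varphi)$. If (1.4) fails, the first effect can be tiny and the second huge. We add such jumps, wait until the estimator has reacted, exchange them for bursts, and repeat. The result is a single model under which the estimator diverges along a subsequence.

Several ingredients are classical. The link between consistency and the first Baire class goes back to Le Cam and Schwartz [11]; see also [5]. Defeating an estimator in stages is a gliding-hump argument, familiar in inference for ergodic processes (e.g. [15]). Producing jumps through the clock is Bochner's subordination [16, Chapter 6], and our clocks resemble the cluster construction of Hawkes and Oakes [9]. Our estimator discards small increments, as threshold estimators do [12]. To our knowledge, the characterizations (i) and (ii) are new, and so is the necessity of (1.4) and (1.5).

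We do not consider rates of convergence or dependence between $Z$ and $r$. Nor do we decide whether (1.4) remains necessary when $r$ is known to be a one-dimensional diffusion with merely a finite mean.

Section 2 constructs the estimator, and Section 3 proves (i). Section 4 builds the clocks for the main lower bound, from which Section 5 derives (ii) and (iii). Appendix A gives the analogue of (i) for Lévy densities.

## 2. A regularized estimator of the integrals of the Lévy measure

Write $\mathbb R_0:=\mathbb R\setminus\{0\}$, $w(x):=x^2\wedge1$ and $\mu(f):=\int f\,d\mu$, and let $\mathbf e_x$ be the unit mass at $x$. A test function is a Borel map $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$. Let $\mathcal L(\varphi)$ be the class of all Lévy processes, identified with their laws, such that $\beta(|\varphi|)<\infty$. We put $H_\varphi(t):=\mathbb E\,\varphi(Z_t)$.

The class $\mathcal R$ consists of the positive measurable processes $r$ with locally integrable paths that have the following property. For some probability measure $\zeta$ on $(0,\infty)$ with finite mean $\bar\zeta=\bar\zeta(r)$,

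$$\lim_{T\to\infty}\frac1T\int_0^Tg(r(u))du=\zeta(g)\quad a.s. \tag{2.1}$$

for every continuous $g\ge0$ with $\zeta(g)<\infty$.

A *moment function* is a continuous $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(x)/x\to\infty$ as $x\to\infty$. We set $\mathcal R_\Phi:=\{r\in\mathcal R:\zeta(\Phi)<\infty\}$. By the ergodic theorem and Fatou's lemma, a positive ergodic diffusion with $\sup_t\mathbb E\,r^2(t)<\infty$ belongs to $\mathcal R_\Phi$ for $\Phi(x)=x^2$.

Throughout, $Z$ and $r$ are independent, and a deterministic design with $T_n\to\infty$ and $\bar\delta_n\to0$ is fixed. We write $\Delta^n_k\tau:=\tau(t^n_k)-\tau(t^n_{k-1})$. The law of the observed increments is denoted by $P_n^{Z,r}$, and $\|P-Q\|:=\sup_A|P(A)-Q(A)|$. An estimator $\hat\theta_n$ is a real Borel function of these increments. We say that $\varphi$ is *estimable* on a set of pairs $(Z,r)$ if one sequence $\hat\theta_n$ converges in probability to (1.2) under every pair in the set.

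For $x\in\mathbb R_0$, let $|\varphi|_*(x):=\lim_{\varepsilon\downarrow0}\inf_{|y-x|<\varepsilon}|\varphi(y)|$. This function is lower semicontinuous and does not exceed $|\varphi|$.

**Conditions 2.1.**

1. *On $\mathbb R_0$, $\varphi$ is of Baire class one, that is, a pointwise limit of continuous functions.*
2. *There is a constant $C$ such that $|\varphi|\le C(w+|\varphi|_*)$ on $\mathbb R_0$.*

These conditions allow a dominated smooth approximation.

**Lemma 2.2.** *Under Conditions 2.1, there are $f_m\in C_c^\infty(\mathbb R_0)$ such that $f_m\to\varphi$ pointwise and $|f_m|\le(C+1)(w+|\varphi|)$.*

*Proof.* The function $B:=C(w+|\varphi|_*)$ is nonnegative and lower semicontinuous. It is therefore the increasing limit of nonnegative functions $B_m\in C_c(\mathbb R_0)$. Take continuous $\varphi_m\to\varphi$ and put $g_m:=(\varphi_m\wedge B_m)\vee(-B_m)$. Then $g_m\in C_c(\mathbb R_0)$ and $|g_m|\le B$. Also $g_m\to\varphi$, because $|\varphi|\le B$. Since $w$ is bounded away from zero on compact subsets of $\mathbb R_0$, mollification gives $f_m\in C_c^\infty(\mathbb R_0)$ with $|f_m-g_m|\le w/m$. □

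Next we control the sampling intervals that contain much business time. Set $K_n:=1/(2\bar\delta_n^{1/2})$ and

$$\Lambda_n:=\frac1{T_n}\sum_k\Delta_k^n\tau\,\mathbf 1_{\{\Delta_k^n\tau>\bar\delta_n^{1/2}\}},\qquad \eta_n:=\sup_{x\ge K_n}\frac{x}{\Phi(x)}.$$

The numbers $\eta_n$ are deterministic and tend to zero.

**Lemma 2.3.** *If $r\in\mathcal R$, then $\Lambda_n\to0$ a.s. If $r\in\mathcal R_\Phi$, then $\Lambda_n=O(\eta_n)$ a.s.*

*Proof.* If $\Delta^n_k\tau>\bar\delta_n^{1/2}=2K_n\bar\delta_n$, the integral of $(r-K_n)^+$ over the $k$th interval is at least $\Delta_k^n\tau/2$. Hence

$$\Lambda_n\le\frac2{T_n}\int_0^{T_n}(r(u)-K_n)^+du.$$

By (2.1), $\limsup_n\Lambda_n\le2\int(x-K)^+\zeta(dx)$ for every integer $K$, which gives the first claim. The second follows from (2.1) and $(x-K_n)^+\le\eta_n\Phi(x)$. □

**Proposition 2.4.** *Let $\varphi$ satisfy Conditions 2.1 and let $\Phi$ be a moment function. There is a deterministic sequence $m_n\to\infty$ such that $\hat\theta_n:=\hat\beta_n(f_{m_n})$ is consistent for every $Z\in\mathcal L(\varphi)$ in each of these cases:*

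(a) *$r\in\mathcal R_\Phi$;*

(b) *$r\in\mathcal R$ and $M_\varphi(Z)<\infty$.*

*Proof.* Let $\|g\|_{(j)}:=\max_{i\le j}\|g^{(i)}\|_\infty$, and let $c$ denote constants depending only on $Z$. The generator $L$ of $Z$ commutes with differentiation and satisfies $\|Lg\|_\infty\le c\|g\|_{(2)}$. For $f\in C_c^\infty(\mathbb R_0)$ we have $f(0)=0$ and $Lf(0)=\beta(f)$. Dynkin's formula, applied to $f$, $Lf$ and $f^2$, gives

$$|H_f(t)-t\beta(f)|\le c\|f\|_{(4)}(t\wedge t^2),\qquad H_{f^2}(t)\le c\|f\|_{(4)}^2\,t. \tag{2.2}$$

Applied to $2x^2/(1+x^2)\ge w(x)$, it also gives $M_w(Z)<\infty$.

Choose $m_n\to\infty$ so slowly that $F_n:=\|f_{m_n}\|_{(4)}$ satisfies

$$F_n\big(T_n^{-1/2}+\bar\delta_n^{1/2}+\eta_n\big)\to0,$$

and abbreviate $f:=f_{m_n}$. Given $r$, the increments are independent, so (2.2) yields

$$\operatorname{Var}(\hat\theta_n\mid r)\le cF_n^2\,\tau(T_n)/T_n^2\to0\quad a.s.$$

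By dominated convergence and (2.1), $\beta(f)\tau(T_n)/T_n\to\theta$ a.s. It remains to show that the conditional bias

$$\frac1{T_n}\sum_k\big\{H_f(\Delta^n_k\tau)-\beta(f)\Delta^n_k\tau\big\}$$

vanishes. The terms with $\Delta^n_k\tau\le\bar\delta_n^{1/2}$ contribute at most $cF_n\bar\delta_n^{1/2}\tau(T_n)/T_n\to0$ in absolute value. The others contribute at most $cF_n\Lambda_n$, which tends to zero in case (a). In case (b), Lemma 2.2 bounds their contribution by

$$(C+1)\big\{M_w(Z)+M_\varphi(Z)+\beta(w+|\varphi|)\big\}\Lambda_n,$$

which also tends to zero. □

**Remark 2.5.** For an arbitrary test function, let $\tilde\varphi:=(\varphi^+)_*-(\varphi^-)_*$. This is a difference of semicontinuous functions, and $|\tilde\varphi|=(\varphi^+)_*+(\varphi^-)_*$ is lower semicontinuous. Hence $\tilde\varphi$ satisfies Conditions 2.1. It agrees with $\varphi$ at every continuity point of $\varphi$. For $r\in\mathcal R_\Phi$, the estimator built from $\tilde\varphi$ is therefore consistent for (1.2) whenever $\varphi$ is $\nu$-integrable and $\nu$-a.e. continuous.

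## 3. Random clocks with a superlinear moment

We now show that Conditions 2.1 are necessary, even if the law of the clock is known. Fix $r\in\mathcal R$. For a Lévy measure $\mu$, let $Y^\mu$ be the Lévy process with characteristic exponent

$$u\mapsto\int\Big(e^{iux}-1-\frac{iux}{1+x^2}\Big)\mu(dx).$$

Let $Q_n^\mu:=P_n^{W+Y^\mu,r}$, where $W$ is an independent standard Brownian motion. Write $\mu_k\Rightarrow\mu$ if $\mu_k(gw)\to\mu(gw)$ for every bounded continuous $g$ on $\mathbb R_0$.

**Lemma 3.1.** *If $\mu_k\Rightarrow\mu$, then $\|Q_n^{\mu_k}-Q_n^\mu\|\to0$ for each fixed $n$.*

*Proof.* The integrand above, divided by $w$, is bounded and continuous on $\mathbb R_0$. Thus $Y_t^{\mu_k}\to Y^\mu_t$ in law. For $t>0$, the densities of $W_t+Y_t^{\mu_k}$ then converge pointwise, and hence in $L^1$ by Scheffé's lemma. Given the clock, the law of the observations is a finite product of such laws. Dominated convergence with respect to the law of the clock completes the proof. □

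**Lemma 3.2.** *Suppose that for each $\varepsilon>0$ there are Lévy measures $\mu,\mu_1,\mu_2,\dots$ such that*

$$\mu(|\varphi|)<\infty,\qquad|\mu(\varphi)|\ge1,\qquad\mu_k\Rightarrow\mu,\qquad\sup_k\mu_k(w+|\varphi|)\le\varepsilon. \tag{3.1}$$

*Then $\varphi$ is not estimable on $\mathcal L(\varphi)\times\{r\}$.*

*Proof.* Suppose that $\hat\theta_n$ is consistent. Put $\nu_0:=0$ and $n_0:=0$. Assume that $n_1<\dots<n_{j-1}$ and $\nu_{j-1}$ have been chosen, with $\nu_{j-1}(w+|\varphi|)<\infty$. By Lemma 3.1, there is $\varepsilon_j\in(0,2^{-j}]$ such that

$$\big\|Q_{n_i}^{\nu_{j-1}+\gamma}-Q_{n_i}^{\nu_{j-1}}\big\|\le2^{-j}\qquad\text{for }1\le i<j\text{ and }\gamma(w)\le\varepsilon_j. \tag{3.2}$$

Take the measures in (3.1) with $\varepsilon=\varepsilon_j$. Consistency at $\nu_{j-1}+\mu$ provides $n_j>n_{j-1}$ such that

$$A_j:=\big\{|\hat\theta_{n_j}-\bar\zeta\,\nu_{j-1}(\varphi)|>\bar\zeta/2\big\}$$

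has probability greater than $1-2^{-j}$ under $Q_{n_j}^{\nu_{j-1}+\mu}$. By Lemma 3.1, the same holds with $\mu$ replaced by some $\mu_k$. Put $\nu_j:=\nu_{j-1}+\mu_k$.

The increasing limit $\nu$ of the $\nu_j$ satisfies $(\nu-\nu_j)(w+|\varphi|)\le2^{-j}$. Hence $W+Y^\nu\in\mathcal L(\varphi)$, $\nu_j\Rightarrow\nu$ and $\nu_j(\varphi)\to\nu(\varphi)$. Lemma 3.1 and (3.2) give $Q^\nu_{n_j}(A_j)\ge1-2^{1-j}$. This contradicts consistency at $\nu$. □

**Theorem 3.3.** *Let $\varphi$ be a test function, $\Phi$ a moment function, and $r\in\mathcal R_\Phi$. The following are equivalent:*

(a) *$\varphi$ is estimable on $\mathcal L(\varphi)\times\mathcal R_\Phi$;*

(b) *$\varphi$ is estimable on $\mathcal L(\varphi)\times\{r\}$;*

(c) *$\varphi$ satisfies Conditions 2.1.*

*Proof.* Proposition 2.4 shows that (c) implies (a), and (a) clearly implies (b). Assume (b), and put

$$u_n(x):=\int\arctan(\hat\theta_n)\,dQ_n^{\mathbf e_x},\qquad x\in\mathbb R_0.$$

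By Lemma 3.1, $u_n$ is continuous. It takes values in $(-\pi/2,\pi/2)$ and converges pointwise to $\arctan(\bar\zeta\varphi)$. Thus $\varphi=\lim_n\tan(u_n)/\bar\zeta$ is of Baire class one.

Suppose that the second of Conditions 2.1 fails. Given $\varepsilon>0$, pick $x\in\mathbb R_0$ with $w(x)+|\varphi|_*(x)<\varepsilon|\varphi(x)|$. Then pick $y_k\to x$ with $|\varphi(y_k)|\to|\varphi|_*(x)$. After finitely many $k$ are discarded, $\mu:=\mathbf e_x/|\varphi(x)|$ and $\mu_k:=\mathbf e_{y_k}/|\varphi(x)|$ satisfy (3.1). Lemma 3.2 now contradicts (b). □

**Example 3.4.** Let $\varphi=\mathbf 1_A$ for a Borel set $A\subset\mathbb R_0$ with interior $A^\circ$, so that $|\varphi|_*=\mathbf 1_{A^\circ}$. Then $\varphi$ is estimable on $\mathcal L(\varphi)\times\mathcal R_\Phi$ if and only if $A$ is both $F_\sigma$ and $G_\delta$, and $A\setminus A^\circ$ is bounded away from zero. Every open set qualifies. The set $\bigcup_{k\ge1}[4^{-k},2\cdot4^{-k}]$ does not, although its indicator is of Baire class one.

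## 4. Random clocks that imitate jumps

By the de la Vallée Poussin theorem, each $r\in\mathcal R$ lies in some $\mathcal R_\Phi$. It is therefore tempting to expect that the tuning in Proposition 2.4(a) can be learned from the data. The construction below shows that this is in general impossible.

Fix a smooth probability density $\kappa$ supported in $[-1,1]$, and let $\kappa_h(t):=\kappa(t/h)/h$. For $m\ge1$, let $\{s_{m,i}\}_i$ be independent unit-rate Poisson point processes on $\mathbb R$, with independent marks $U_{m,i}$ uniform on $(0,1)$. The initial rate process is

$$r_0(t):=1+\sum_{m\ge1}2^{-m}\sum_iU_{m,i}\,\kappa_{1/m}(t-s_{m,i}). \tag{4.1}$$

On $[-a,a]$, the $p$th derivative of the $m$th summand is bounded by $\|\kappa^{(p)}\|_\infty2^{-m}m^{p+1}\#\{i:|s_{m,i}|\le a+1\}$. Hence $r_0$ has smooth paths and finite moments of all orders. Its mean is $3/2$.

Let $\Pi_1,\Pi_2,\dots$ be further independent unit-rate Poisson point processes on $\mathbb R\times(0,\infty)$. Suppose that $r_{j-1}$ is given, together with parameters $\rho_j,\ell_j>0$ and $0<h_j\le2^{-j}$. Let $N_j$ consist of the first coordinates of the points $(s,y)\in\Pi_j$ with $y\le\rho_jr_{j-1}(s)$. Conditionally on the earlier stages, $N_j$ is Poisson with intensity $\rho_jr_{j-1}$. Define

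$$r_j(t):=r_{j-1}(t)+\ell_j\sum_{s\in N_j}\kappa_{h_j}(t-s),\qquad\text{so that}\quad\bar\zeta(r_j)=(1+\rho_j\ell_j)\bar\zeta(r_{j-1}). \tag{4.2}$$

Let $\mathcal C$ be the class of processes obtained after finitely many steps. By induction, they are stationary and bounded below by one, and they have smooth paths and finite moments of all orders. Their value at $t$ depends only on the Poisson points with time coordinate in $[t-2,t+2]$. They are therefore *4-dependent*: their restrictions to time sets at distance greater than 4 are independent. Birkhoff's theorem gives $\mathcal C\subset\mathcal R$.

The only purpose of the series in (4.1) is the next lemma, which lets us work with an arbitrary Lévy process.

**Lemma 4.1.** *For $r\in\mathcal C$ and each $n$, the vector $V:=(\Delta^n_k\tau)_{k\le d_n}$ has a Lebesgue density.*

*Proof.* Consider $r_0$ first. By independence over $m$, almost surely each open sampling interval contains the whole support of some bump in (4.1). Select one such bump per interval, using only the positions $s_{m,i}$. Given all positions and all other marks, the coordinates of $V$ are independent and uniform on nondegenerate intervals. Thus this vector, which we call $V^0$, has a density.

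For $r_j$, the vector $V$ is $V^0$ plus a function of the restrictions of $N_1,\dots,N_j$ to $I:=[-1,T_n+1]$. Given the earlier stages, $N_i|_I$ is Poisson with an integrable intensity function. Its conditional law is thus absolutely continuous with respect to the unit-rate Poisson law on $I$. By induction, the law of $(r_0,N_1|_I,\dots,N_j|_I)$ is absolutely continuous with respect to the product of the law of $r_0$ and $j$ unit-rate Poisson laws.

Under that product, $V$ is the sum of $V^0$ and an independent vector, so it avoids any given Lebesgue-null set almost surely. The same is then true under the actual law. □

For a finite measure $\mu$, let $Z\oplus\mu$ be the sum of $Z$ and an independent compound Poisson process with jump measure $\mu$. Mass at zero has no effect. Put

$$Z^{\rho,\ell}:=Z\oplus\rho\,\mathbb P(Z_\ell\in\cdot).$$

If $Z\in\mathcal L(\varphi)$ and $\mathbb E|\varphi(Z_\ell)|<\infty$, then $Z^{\rho,\ell}\in\mathcal L(\varphi)$, and the parameter of the pair $(Z^{\rho,\ell},r)$ is

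$$\bar\zeta(r)\big\{\beta(\varphi)+\rho H_\varphi(\ell)\big\}. \tag{4.3}$$

**Lemma 4.2.** *Fix $r\in\mathcal C$ and $n$.*

(a) *If $r'$ is obtained from $r$ by one step (4.2) with parameters $(\rho,\ell,h)$, then for every Lévy process $Z$,*

$$\big\|P_n^{Z,r'}-P_n^{Z^{\rho,\ell},r}\big\|\le2h\rho\,\bar\zeta(r)(d_n+1).$$

(b) *As $\rho\ell\to0$, $\ \sup_Z\big\|P_n^{Z^{\rho,\ell},r}-P_n^{Z,r}\big\|\to0$.*

*Proof.* Write $d:=d_n$. For $v\in(0,\infty)^d$, let $\mathsf K(v,\cdot)$ be the product of the laws of $Z_{v_1},\dots,Z_{v_d}$. Then $P_n^{Z,r}$ is the image of the law of $V$ under the Markov kernel $\mathsf K$.

Let $J_1,\dots,J_d$ be independent standard Poisson processes, independent of everything else, and set

$$\Theta(v):=\big(v_k+\ell J_k(\rho v_k)\big)_{k\le d}.$$

Since $Z$ has stationary independent increments, $Z^{\rho,\ell}_t$ has the law of $Z_{t+\ell J_1(\rho t)}$. Hence $P_n^{Z^{\rho,\ell},r}$ is the image of the law of $\Theta(V)$ under $\mathsf K$. Markov kernels do not increase total variation, so it suffices to compare the vectors of business times.

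(a) Let $N$ be the point process used to build $r'$. The vector with coordinates $V_k+\ell N((t^n_{k-1},t^n_k])$ has the law of $\Theta(V)$. It equals the vector of increments of the new clock unless a point of $N$ lies within $h$ of a sampling time. The expected number of such points is at most $2h\rho\bar\zeta(r)(d+1)$.

(b) By Lemma 4.1, $V$ has a density $f$. By approximation in $L^1$ and the contraction property, we may assume that $f$ is continuous with compact support.

For fixed $J_1,\dots,J_d$, the map $\Theta$ is injective, and it is a translation on each box of a countable partition of $(0,\infty)^d$. It therefore sends $f$ to the density that equals $f\circ\Theta^{-1}$ on the range of $\Theta$ and zero elsewhere. The total variation distance between the two laws is

$$\int_{\operatorname{range}\Theta}(f\circ\Theta^{-1}-f)^+=\int\big(f(v)-f(\Theta(v))\big)^+dv.$$

The last integrand is at most $f(v)$. Moreover, $\mathbb E|\Theta(v)-v|\le\rho\ell\sum_kv_k\to0$. Averaging over the $J_k$ and applying dominated convergence proves the claim. □

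We first run the iteration in a form that also allows small changes of the Lévy process.

**Proposition 4.3.** *Let $\mathcal Z\subset\mathcal L(\varphi)$ be nonempty, and assume the following:*

(i) *$\mathbb E|\varphi(Z_t)|<\infty$ for all $Z\in\mathcal Z$ and $t>0$;*

(ii) *for each $Z\in\mathcal Z$ and $\varepsilon>0$ there are $\ell>0$ and a measure $\mu$ on $\mathbb R_0$, possibly zero, such that*

$$\mu(1+|\varphi|)\le\varepsilon,\qquad Z\oplus\mu\in\mathcal Z,\qquad\big|\mathbb E\,\varphi((Z\oplus\mu)_\ell)\big|\ge\ell/\varepsilon.$$

*Suppose that $\hat\theta_n$ is consistent at $(Z^{\rho,\ell},r)$ for all $Z\in\mathcal Z$, $\rho,\ell>0$ and $r\in\mathcal C$. Then there are $Z^*\in\mathcal L(\varphi)$, a stationary 4-dependent $r^*\in\mathcal R$, and a deterministic sequence $n_j\uparrow\infty$ such that $|\hat\theta_{n_j}|\to\infty$ a.s. under $(Z^*,r^*)$.*

*Proof.* Start from (4.1), $n_0:=0$, and any $Y^0\in\mathcal Z$. Let $\beta_0$ be the value of $\beta(\varphi)$ for $Y^0$. We shall have $\rho_j\ell_j\le2^{-j}$, so by (4.2) all the rate processes below have mean between 1 and $3e/2<5$. Given $Y^{j-1}\in\mathcal Z$, $r_{j-1}$ and $n_1<\dots<n_{j-1}$, we make four choices in turn.

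1. By Lemma 4.2(b), choose $a_j\in(0,2^{-j}]$ such that, for all Lévy processes $Z$ and $1\le i<j$,
$$\big\|P_{n_i}^{Z^{\rho,\ell},r_{j-1}}-P_{n_i}^{Z,r_{j-1}}\big\|\le2^{-j}\qquad\text{whenever }\rho\ell\le a_j.$$

2. Apply (ii) to $Y^{j-1}$, with $\varepsilon\le2^{-j}$ so small that $5\varepsilon T_{n_i}\le2^{-j}$ for $1\le i<j$ and $a_j/\varepsilon\ge j+2+|\beta_0|$. This gives $\mu_j$ and $\ell_j$. Put $Y^j:=Y^{j-1}\oplus\mu_j$ and $\rho_j:=a_j/\ell_j$. The expected number of added jumps up to calendar time $T_{n_i}$ is at most $5\varepsilon T_{n_i}$. Hence
$$\big\|P_{n_i}^{Y^j,r_{j-1}}-P_{n_i}^{Y^{j-1},r_{j-1}}\big\|\le2^{-j}.$$

3. The value of $|\beta(\varphi)|$ for $Y^j$ is at most $|\beta_0|+1$. By (4.3), the parameter of $((Y^j)^{\rho_j,\ell_j},r_{j-1})$ has modulus at least $j+1$. By consistency, choose $n_j>n_{j-1}$ such that $\{|\hat\theta_{n_j}|\le j\}$ has probability at most $2^{-j}$ under this pair.

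4. Choose $h_j\le2^{-j}$ so small that the bound in Lemma 4.2(a) is at most $2^{-j}$ for $n=n_1,\dots,n_j$. Define $r_j$ by (4.2).

Together, these choices give

$$P_{n_j}^{Y^j,r_j}\big(|\hat\theta_{n_j}|\le j\big)\le2\cdot2^{-j},\qquad\big\|P_{n_i}^{Y^j,r_j}-P_{n_i}^{Y^{j-1},r_{j-1}}\big\|\le3\cdot2^{-j}\quad(1\le i<j). \tag{4.4}$$

Let $r^*$ be the increasing limit of the $r_j$. It has mean at most 5, so its paths are a.s. locally integrable. We redefine it as 1 wherever it is infinite. It is stationary and 4-dependent, and hence belongs to $\mathcal R$. Let $Z^*:=Y^0\oplus\sum_j\mu_j$. Since $\sum_j\mu_j(1+|\varphi|)\le1$, we have $Z^*\in\mathcal L(\varphi)$.

Realize the $Y^j$ and $Z^*$ by adding independent compound Poisson processes to $Y^0$, independently of the clocks. Almost surely, on any bounded interval, $Y^j=Z^*$ for all large $j$. Also, the clocks satisfy $\tau_j(t)\uparrow\tau^*(t)<\infty$, and $Z^*$ is a.s. continuous at the independent time $\tau^*(t)$. Therefore $P_n^{Y^j,r_j}\to P_n^{Z^*,r^*}$ weakly for each $n$.

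Total variation is lower semicontinuous under weak convergence, so (4.4) yields

$$P_{n_j}^{Z^*,r^*}\big(|\hat\theta_{n_j}|\le j\big)\le2\cdot2^{-j}+\sum_{i>j}3\cdot2^{-i}=5\cdot2^{-j}.$$

The Borel–Cantelli lemma finishes the proof. □

Our main lower bound is the case of a single, prescribed Lévy process.

**Theorem 4.4.** *Let $Z\in\mathcal L(\varphi)$ satisfy $\mathbb E|\varphi(Z_t)|<\infty$ for all $t$, and*

$$\sup_{t>0}|H_\varphi(t)|/t=\infty. \tag{4.5}$$

*Suppose that $\hat\theta_n$ is consistent at $(Z^{\rho,\ell},r)$ for all $\rho,\ell>0$ and $r\in\mathcal C$. Then there is a stationary 4-dependent $r^*\in\mathcal R$ such that, under $(Z,r^*)$, $|\hat\theta_{n_j}|\to\infty$ a.s. along a deterministic subsequence. If (4.5) holds with the supremum restricted to $t\ge1$, then $r^*$ can be taken with $C^\infty$ paths.*

*Proof.* Apply Proposition 4.3 with $\mathcal Z=\{Z\}$ and all $\mu_j=0$, so that $Z^*=Z$. Under the last hypothesis we can take $\ell_j\ge1$, and then $\sum_j\rho_j\le1$. The union of the $N_j$ has intensity at most 5 and is therefore locally finite. On each bounded interval, $r^*$ is thus $r_0$ plus finitely many smooth bumps. □

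## 5. Consistency under ergodicity alone

We can now identify the nonnegative test functions that remain estimable without a moment assumption.

**Theorem 5.1.** *A test function $\varphi\ge0$ is estimable on $\mathcal L(\varphi)\times\mathcal R$ if and only if it satisfies Conditions 2.1 and $M_\varphi(Z)<\infty$ for every $Z\in\mathcal L(\varphi)$.*

*Proof.* Sufficiency is Proposition 2.4(b), with any choice of $\Phi$. Suppose conversely that $\varphi$ is estimable. Conditions 2.1 follow from Theorem 3.3. By Theorem 4.4, it suffices to show that $\mathbb E\,\varphi(Z_t)<\infty$ for all $Z\in\mathcal L(\varphi)$ and $t>0$.

First apply Theorem 4.4 to the drifts $Z_t=\pm t$, for which $H_\varphi(t)=\varphi(\pm t)$ is finite. It shows that $\varphi(x)\le C|x|$ for some $C$.

Next we claim that $G:=1+\varphi$ is submultiplicative, that is,

$$\sup_{x,y}\frac{G(x+y)}{G(x)G(y)}<\infty. \tag{5.1}$$

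Let $\mathcal Z$ be the class of compound Poisson processes with finitely many jump sizes. It satisfies (i) of Proposition 4.3, because $\varphi$ grows at most linearly. Take $Z\in\mathcal Z$ with total jump rate $\lambda$. For $x,y\ne0$, put

$$\mu:=\frac\varepsilon2\Big(\frac{\mathbf e_x}{G(x)}+\frac{\mathbf e_y}{G(y)}\Big),$$

so that $\mu(G)=\varepsilon$. Consider the event that, during $[0,1]$, $Z$ does not jump and each of the two added Poisson streams jumps exactly once. It gives

$$1+\mathbb E\,\varphi((Z\oplus\mu)_1)\ge\frac{\varepsilon^2e^{-\lambda-\varepsilon}}4\,\frac{G(x+y)}{G(x)G(y)}.$$

If (5.1) failed, (ii) of Proposition 4.3 would hold with $\ell=1$, contradicting estimability. This proves the claim.

Finally, [16, Theorem 25.3] states that, for a locally bounded, measurable, submultiplicative $G$, one has $\mathbb E\,G(Z_t)<\infty$ for all $t$ if and only if $\int_{|x|>1}G\,d\nu<\infty$. The latter holds for every $Z\in\mathcal L(\varphi)$. □

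For monotone test functions the criterion is explicit.

**Corollary 5.2.** *Let $\varphi$ be an even test function that is nondecreasing on $[0,\infty)$. It is estimable on $\mathcal L(\varphi)\times\mathcal R$ if and only if*

$$\limsup_{x\to0}\frac{\varphi(x)}{x^2}<\infty\qquad\text{and}\qquad\sup_{\lambda,x\ge1}\frac{\varphi(\lambda x)}{\lambda(1+\varphi(x))}<\infty. \tag{5.2}$$

*Proof.* Again let $G:=1+\varphi$. Suppose that $\varphi$ is estimable, so that (1.4) holds throughout $\mathcal L(\varphi)$. For Brownian motion, $H_\varphi(t)\ge\varphi(\sqrt t)\,\mathbb P(|W_1|\ge1)$. This gives the first condition.

If the second fails, choose $\lambda_j,x_j\ge1$ with $\varphi(\lambda_jx_j)\ge4^j\lambda_jG(x_j)$. The compound Poisson process with jump measure $\sum_j2^{-j}\mathbf e_{x_j}/G(x_j)$ belongs to $\mathcal L(\varphi)$. At time $t_j:=2^{j+1}\lambda_jG(x_j)$, the number of jumps in its $j$th stream is Poisson with mean $2\lambda_j$. By the Paley–Zygmund inequality, this number is at least $\lambda_j$ with probability at least $1/6$. Hence $H_\varphi(t_j)/t_j\ge2^j/12$, contradicting (1.4).

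Conversely, assume (5.2), and let $C$ denote varying constants. Monotonicity makes $\varphi$ of Baire class one. We have $\varphi\le Cw$ on $[-2,2]$, and $\varphi(x)\le CG(x/2)\le C(w(x)+|\varphi|_*(x))$ elsewhere. Thus Conditions 2.1 hold.

To check (1.4), let $x_1,\dots,x_m\ge1$ have sum $s$. Summing the inequalities $(x_i/s)G(s)\le CG(x_i)$ gives $G(s)\le C\sum_iG(x_i)$, with $C$ independent of $m$. Let $Z'$ be $Z$ with its jumps of modulus greater than one removed. If there is such a jump before time $t$, apply the last inequality to $1\vee|Z_t'|$ and the moduli of those jumps. Whether or not there is one, we obtain

$$\varphi(Z_t)\le C\Big(\varphi(Z'_t)+\sum_{s\le t}G(\Delta Z_s)\mathbf 1_{\{|\Delta Z_s|>1\}}\Big).$$

The sum has expectation $t\int_{|x|>1}G\,d\nu$. Moreover, $\varphi(x)\le C(x^2\wedge|x|)$ and $\mathbb E(Z'_t)^2\le C(t+t^2)$, so that $\mathbb E\,\varphi(Z_t')\le Ct$ for all $t$. Theorem 5.1 applies. □

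We next show that, for regular nonnegative test functions, no procedure extends the range of the realized variation on this model.

**Corollary 5.3.** *Let $\varphi\ge0$ be continuous with $\varphi(x)=o(x^2)$ as $x\to0$. If some estimator is consistent on $\mathcal L(\varphi)\times\mathcal R$, then so is $\hat\beta_n(\varphi)$.*

*Proof.* We use the following case of [7, Theorem 2.3]. Let $\varphi$ be continuous, $o(x^2)$ at zero, and dominated by a submultiplicative function that is $\nu$-integrable on $\{|x|>1\}$, and let (1.4) hold. Let the clock be independent of $Z$, with $\tau(t)>0$ for $t>0$, $\tau(T_n)\to\infty$ a.s., and

$$\mathbb E\Big\{\frac1{\tau(T_n)}\sum_k\Delta^n_k\tau\,\mathbf 1_{\{\Delta^n_k\tau\ge t_0\}}\Big\}\to0\qquad\text{for every }t_0>0. \tag{5.3}$$

Then $T_n\hat\beta_n(\varphi)/\tau(T_n)\to\beta(\varphi)$ in probability.

The hypotheses on $\varphi$ follow from Theorem 5.1 and (5.1). For large $n$, the variable in (5.3) is at most $1\wedge(\Lambda_nT_n/\tau(T_n))$, so Lemma 2.3 gives (5.3). Finally, $\tau(T_n)/T_n\to\bar\zeta$ a.s. □

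**Example 5.4.** Take $\varphi(x)=x^2$. By Theorem 3.3, the jump variance is estimable on $\mathcal L(\varphi)\times\mathcal R_\Phi$ for $\Phi(x)=x\log(1+x)$. On the other hand, any square-integrable $Z$ with $\mathbb EZ_1\neq0$ has $H_\varphi(t)\ge t^2(\mathbb EZ_1)^2$. By Theorem 4.4, no estimator is consistent for all $Z\in\mathcal L(\varphi)$ and all stationary, 4-dependent, smooth rates with finite mean. This holds however quickly $\bar\delta_n$ decreases.

**Remark 5.5.**

1. The criterion also applies to smaller models. Let $\varphi\ge0$ satisfy Conditions 2.1. Let $\mathcal Z\subset\mathcal L(\varphi)$ be closed under the maps $Z\mapsto Z^{\rho,\ell}$, with $H_\varphi$ finite for each member. By Proposition 2.4 and Theorem 4.4, $\varphi$ is estimable on $\mathcal Z\times\mathcal R$ if and only if (1.4) holds throughout $\mathcal Z$. For symmetric Lévy processes with finite fourth moment, $x^2$ is thus estimable and $x^4$ is not.

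2. The clock in Theorem 4.4 has to depend on the estimator when $\varphi$ satisfies Conditions 2.1. Indeed, each individual clock lies in some $\mathcal R_\Phi$, where Proposition 2.4(a) applies.

## Appendix A: The case of Lévy densities

The proof of Theorem 3.3 used atomic Lévy measures. If $\nu$ is known to have a density, the Baire condition disappears but an envelope condition remains. Define

$$|\varphi|_e:=\sup_I\Big(\operatorname*{ess\,inf}_I|\varphi|\Big)\mathbf 1_I,$$

where $I$ ranges over the open intervals in $\mathbb R_0$ with rational endpoints. This function is lower semicontinuous, and $|\varphi|_e\le|\varphi|$ almost everywhere. Let $\mathcal L_{ac}(\varphi)$ consist of the members of $\mathcal L(\varphi)$ whose Lévy measure is absolutely continuous.

**Theorem A.1.** *Let $\Phi$ be a moment function. A test function $\varphi$ is estimable on $\mathcal L_{ac}(\varphi)\times\mathcal R_\Phi$ if and only if, for some $C$,*

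$$|\varphi|\le C(w+|\varphi|_e)\quad\text{almost everywhere}. \tag{A.1}$$

*If $\varphi$ is locally bounded on $\mathbb R_0$, the same criterion holds when the Lévy density is required to be $C^\infty$ on $\mathbb R_0$.*

*Proof.* Every real Borel function is an a.e. limit of continuous functions. Under (A.1), the proof of Lemma 2.2 with $|\varphi|_e$ in place of $|\varphi|_*$ gives its conclusions almost everywhere. Hence $\beta(f_m)\to\beta(\varphi)$ on $\mathcal L_{ac}(\varphi)$. This is all that the proof of Proposition 2.4(a) requires of the smooth functions $f_m$.

Suppose that (A.1) fails. For each $\varepsilon>0$, the set $E_\varepsilon:=\{w+|\varphi|_e<\varepsilon|\varphi|\}\subset\mathbb R_0$ has positive Lebesgue measure. Choose a compact $K\subset E_\varepsilon$ of measure $|K|>0$ on which $\varphi$ has constant sign and $c\le|\varphi|\le2c$, for some $c>0$. Let $O\supset K$ be open with compact closure in $\mathbb R_0$, and put

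$$D:=\{y\in O:\ w(y)+|\varphi(y)|<2\varepsilon c\}.$$

By the definition of $|\varphi|_e$ and the continuity of $w$, every neighborhood of a point of $K$ meets $D$ in positive measure. Consequently, every finite measure on $K$ is a weak limit of absolutely continuous measures on $D$ with the same mass. To see this, cut $K$ into finitely many pieces of diameter at most $1/k$. Then spread the mass of each piece uniformly over the part of $D$ within $1/k$ of that piece.

Apply this to the measure $\mu$ with density $\mathbf 1_K/(c|K|)$. We obtain (3.1), with $2\varepsilon$ in place of $\varepsilon$ and with absolutely continuous measures. The proof of Lemma 3.2 then stays within $\mathcal L_{ac}(\varphi)$, which proves necessity.

Finally, let $\varphi$ be locally bounded. Choose $0\le s\in C_c^\infty(O)$ so close in $L^1$ to $2\cdot\mathbf 1_K/(c|K|)$ that

$$\Big|\int\varphi s\Big|\ge1,\qquad\int_Ks\le\frac3c,\qquad\int_{O\setminus K}(w+|\varphi|)s\le\varepsilon.$$

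Let $\mu$ have density $s$. Move its part on $K$ to $D$ as above, and leave the rest in place. The resulting measures converge weakly to $\mu$ and give $w+|\varphi|$ an integral of at most $7\varepsilon$. Approximate their densities in $L^1$ by nonnegative elements of $C_c^\infty(O)$, with small errors tending to zero. This gives (3.1) with $8\varepsilon$ and smooth densities.

By local boundedness, $E_\varepsilon$ is disjoint from $\{1/j\le|x|\le j\}$ for small $\varepsilon$. At stage $j$ of Lemma 3.2 we can therefore take $O$ disjoint from that set. The final density is then a locally finite sum of smooth functions on $\mathbb R_0$. □

For example, let $A$ be closed and nowhere dense in $\mathbb R_0$, with positive measure in every neighborhood of the origin. Then $(\mathbf 1_A)_e=0$ and (A.1) fails. Thus $\bar\zeta\nu(A)$ has no estimator that is consistent for all $Z$ with a smooth Lévy density and $\nu(A)<\infty$.
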